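# Short proofs of two cutting plane theorems for pseudomonotone$_*$ maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadjisavvas and Schaible proved that the analytic center cutting plane algorithm on a full-dimensional polytope either stops at a solution of the variational inequality or has a solution as a limit point. Their map is pseudomonotone$_*$ with nonempty, convex, compact values, and is either upper semicontinuous on the polytope or upper sign-continuous around it. We give one short proof of both cases, which needs upper sign-continuity only along segments of the polytope. It includes an elementary proof that no ball survives all the cuts, and it quotes only the KKM lemma and the minimax theorem. We also prove directly their theorem relating pseudomonotone$_*$ maps to the maximum principle sufficiency. Its converse part, which concerns the interior of a convex domain, holds for weak$^*$-compact values that need not be convex.

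**Keywords:** Variational inequality; Pseudomonotone$_*$ map; Analytic center; Cutting plane property; Maximum principle sufficiency.

**Mathematics Subject Classification 2020:** 49J40; 47H04; 65K15.

# 1 Introduction

A cutting plane method for a variational inequality discards, at each test point, a half-space determined by a value of the map. The cutting plane property (CPP) guarantees that this closed half-space contains no solution, unless the test point is itself one. Pseudomonotone$_*$ maps were introduced with this property in mind, by Crouzeix, Marcotte and Zhu [3] for single valued maps and by Hadjisavvas and Schaible [9] for multivalued ones.

In [10], Hadjisavvas and Schaible extended the algorithm of Goffin, Marcotte and Zhu [6] to these maps. Their convergence proof has three parts.

1. They quote from [6] that no ball survives all the cuts. This fact comes from the complexity analysis of analytic center methods, which rests on matrix estimates for the Hessians of the logarithmic barrier [5, 11]; see also the expositions [2, 7].
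2. They treat upper semicontinuous maps by passing to the limit in the cuts [10, Theorem 10].
3. They replace an upper sign-continuous map by an equivalent upper semicontinuous one [10, Corollary 11]. This requires [8, Theorem 3.7] to construct the new map, [9, Proposition 3.11] to see that it is pseudomonotone$_*$, and an induction to compare the two runs of the algorithm.

Our main purpose is to simplify this proof. We replace the matrix estimates by a scalar inequality at the midpoint of two consecutive centers. We replace the second and third parts by a single passage to the limit in normalized cuts, so no auxiliary map is needed.

Section 2 deals with the CPP. It also proves the theorem on maximum principle sufficiency [10, Corollary 8], without the appeal to [9, Theorem 4.1] made in [10]. Section 3 proves the convergence theorem, and uses only Proposition 3 from Section 2. The proximal point method of [10, Section 4] is a separate application and is not treated here.

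We begin with the definitions. Let $X$ be a real Banach space and $T:X\to 2^{X^*}$ a map with domain $D(T)$. For $C\subseteq D(T)$, the solution set of the variational inequality on $C$ is

$$S(T,C)=\{x\in C:\ \exists x^*\in T(x)\ \ \forall y\in C,\ \langle x^*,y-x\rangle\ge 0\}.$$

We write $]x,y[$ for $\{x+t(y-x):0<t<1\}$. A polytope is the convex hull of a finite set.

The map $T$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. For such a map,

$$x\in S(T,C)\ \Rightarrow\ \langle y^*,y-x\rangle\ge0\quad\text{for all }y\in C,\ y^*\in T(y).\tag{1}$$

**Definition 1** [9] *A pseudomonotone map $T$ is pseudomonotone$_*$ if, whenever $x^*\in T(x)$ and $y^*\in T(y)$ satisfy*

$$\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0,\tag{2}$$

*the following hold:*

*(a) if $0\notin T(y)$, then $\lambda x^*\in T(y)$ for some $\lambda>0$;*

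*(b) if $0\in T(y)$, then $\langle x^*,w-y\rangle\le0$ for every $w$ such that $\langle w^*,w-y\rangle=0$ for some $w^*\in T(w)$.*

*If this is required only for $x,y$ in a set $U$, then $T$ is pseudomonotone$_*$ on $U$.*

Conditions (a) and (b) spell out the relation $x^*\in\hat T(y)$ of [9, 10]. The relation $y^*\in\hat T(x)$ follows by exchanging $x$ and $y$.

**Definition 2** *The map $T$ is upper sign-continuous along segments of a convex set $K\subseteq D(T)$ if, for all $x,y\in K$,*

$$\Big(\langle w^*,w-x\rangle\ge0\ \text{ for all } w\in\,]x,y[,\ w^*\in T(w)\Big)\ \Rightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0.\tag{3}$$

This is the upper sign-continuity of [10], restricted to the directions $y-x$ with $y\in K$. It also follows from upper semicontinuity on $K$. Indeed, if the supremum in (3) is negative, then $T(x)$ lies in the open half-space $\{\langle\cdot,y-x\rangle<0\}$, and hence so does $T(w)$ for $w\in\,]x,y[$ near $x$.

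# 2 The CPP and the maximum principle sufficiency

The map $T$ has the CPP on $C\subseteq D(T)$ if

$$x\in S(T,C),\quad z\in C,\quad \langle z^*,x-z\rangle\ge0\text{ for some }z^*\in T(z)\quad\Rightarrow\quad z\in S(T,C).\tag{CPP}$$

The following fact is from [9]. We include its verification.

**Proposition 3** *A pseudomonotone$_*$ map has the CPP on every subset $C$ of its domain.*

**Proof.** Let $x,z,z^*$ be as in (CPP), and choose $x^*\in T(x)$ with $\langle x^*,\cdot-x\rangle\ge0$ on $C$. Both $\langle x^*,z-x\rangle$ and $\langle z^*,x-z\rangle$ are nonnegative, so by pseudomonotonicity both vanish. If $0\in T(z)$, then $z$ is a solution. Otherwise $\lambda x^*\in T(z)$ for some $\lambda>0$, and $\langle\lambda x^*,y-z\rangle=\lambda\langle x^*,y-x\rangle\ge0$ for all $y\in C$. ■

For $x\in C$, consider the problem of maximizing $\langle y^*,x-y\rangle$ over $y\in C$, $y^*\in T(y)$. Let $\Lambda_C(x)$ be the set of points $y$ that occur in a maximizing pair. The *maximum principle sufficiency* (MaxPS) holds on $C$ if $\Lambda_C(x)=S(T,C)$ for every $x\in S(T,C)$. For weak$^*$-compact values this is the definition of [10], which extends that of [13].

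**Theorem 4** *Let $T$ be pseudomonotone, with domain $K$.*

*(i) If $T$ is pseudomonotone$_*$, then MaxPS holds on every subset of $K$.*

*(ii) If $K$ is convex, $T$ has weak$^*$-compact values, and MaxPS holds on every polytope in $K$, then $T$ is pseudomonotone$_*$ on $\operatorname{int}K$.*

**Proof.** Let $x\in S(T,C)$. By (1), the maximum above is $0$, attained at $y=x$. Hence

$$\Lambda_C(x)=\{z\in C:\ \langle z^*,x-z\rangle\ge0\text{ for some }z^*\in T(z)\}\supseteq S(T,C).$$

Thus MaxPS on $C$ is the same as the CPP on $C$, and (i) is Proposition 3.

For (ii), we first note that the CPP holds on every $C\subseteq K$. Let $x,z$ be as in (CPP). For each finite $F\subseteq C$ containing $x$ and $z$, the point $x$ is a solution on $\operatorname{conv}F$, and therefore so is $z$. Hence the weak$^*$-compact sets $\{u\in T(z):\langle u,w-z\rangle\ge0\}$, $w\in C$, have the finite intersection property. A common element shows that $z\in S(T,C)$.

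Now let (2) hold with $x,y\in\operatorname{int}K$.

(a) Suppose $0\notin T(y)$. The point $x$ is a solution on $H=\{w\in K:\langle x^*,w-x\rangle\ge0\}$, so by the CPP, $y$ is one too. Choose $u\in T(y)$ with $\langle u,\cdot-y\rangle\ge0$ on $H$. If $\langle x^*,v\rangle\ge0$, then $y+tv\in H$ for small $t>0$, so $\langle u,v\rangle\ge0$. It follows that $u$ vanishes on $\ker x^*$ and that $u=\lambda x^*$ with $\lambda\ge0$. Since $u\ne0$, we have $\lambda>0$.

(b) Suppose $0\in T(y)$, so that $y\in S(T,K)$. By the CPP, every $w$ as in Definition 1(b) belongs to $S(T,K)$. Then (2) and (1) give $\langle x^*,w-y\rangle=\langle x^*,w-x\rangle\le0$. ■

Polytopes are convex and compact, so Theorem 4 contains [10, Corollary 8]. Convexity of the values, which is assumed there, was not used.

# 3 Convergence of the cutting plane algorithm

Let $K=\{x\in\mathbb R^n:Ax\le b\}$ be bounded with nonempty interior. We omit any inequality of the form $0\le0$, so that all coordinates of $b-Ax$ are positive on $\operatorname{int}K$. Let $T:\mathbb R^n\to2^{\mathbb R^n}$ satisfy $K\subseteq D(T)$, and fix $\eta\in(0,1)$. The algorithm of [6, 10] starts from $A_0=A$, $b_0=b$ and repeats the following steps for $k=0,1,\dots$

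**1. Centering.** Choose an approximate analytic center of $C_k=\{x:A_kx\le b_k\}$. This is a point $x_k\in C_k$ whose slack vector $s=b_k-A_kx_k$ satisfies, for some vector $y$,

$$A_k^Ty=0,\qquad\sum_i(y_is_i-1)^2\le\eta^2.\tag{4}$$

**2. Test.** Stop if $x_k\in S(T,K)$. (In [10] this is expressed as the vanishing of the primal gap function.)

**3. Cut.** Choose any $x_k^*\in T(x_k)$. Append the inequality $\langle x_k^*,x\rangle\le\langle x_k^*,x_k\rangle$ to obtain the system $A_{k+1}x\le b_{k+1}$.

By (4), all slacks at $x_k$ are positive. Also $x_k^*\ne0$ in Step 3, since $x_k$ is not a solution. The new system is therefore strictly feasible, and its exact analytic center is always a possible choice of $x_{k+1}$.

We normalize the cuts by setting

$$u_j=\frac{x_j^*}{\|x_j^*\|\operatorname{diam}K},\qquad \ell_j(x)=\langle u_j,x_j-x\rangle .$$

Then $|\ell_j|\le1$ on $K$, and $C_k=\{x\in K:\ell_j(x)\ge0\text{ for all }j<k\}$.

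The first lemma says that no ball lies in all the sets $C_k$. This is property (P) of [6, 10], and it does not depend on $T$. As in [5], we compare upper and lower bounds for the product of the slacks. We need no rate of convergence, so the upper bound can be obtained by compactness.

**Lemma 5** *If the algorithm does not stop, then $\inf_j\ell_j(p)\le0$ for every $p\in\operatorname{int}K$.*

**Proof.** Put

$$P_k(x)=\prod_i(b-Ax)_i\ \prod_{j<k}\ell_j(x),\qquad \pi_k=P_k(x_k)>0 .$$

We first check that $x_k$ maximizes $P_k$ on $C_k$ up to a constant factor. Take $s,y$ as in (4) and $x\in C_k$. Set $w_i=y_is_i\ge1-\eta$ and $r_i=(b_k-A_kx)_i/s_i\ge0$. From $A_k^Ty=0$ we get $\sum w_ir_i=\sum w_i$. Applying $t\le e^{t-1}$ to both factors in $r_i=(w_ir_i)\,w_i^{-1}$ gives

$$\frac{P_k(x)}{\pi_k}=\prod_i r_i\le\exp\sum_i\big(w_i+w_i^{-1}-2\big)=\exp\sum_i\frac{(w_i-1)^2}{w_i}\le e^{\eta^2/(1-\eta)}=:c.\tag{5}$$

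Next let $v_k=(x_k+x_{k+1})/2\in C_k$ and $h_k=(x_k-x_{k+1})/2$. Every affine factor $f$ of $P_k$ satisfies $0\le f(x_k)f(x_{k+1})\le f(v_k)^2$. For the cuts, $|\ell_j(v_k)|\le1$ gives more:

$$\ell_j(x_k)\,\ell_j(x_{k+1})=\ell_j(v_k)^2-\langle u_j,h_k\rangle^2\le\ell_j(v_k)^2\big(1-\langle u_j,h_k\rangle^2\big).$$

Multiply these inequalities and use $P_k(v_k)\le c\pi_k$. Since $\pi_{k+1}=2\langle u_k,h_k\rangle P_k(x_{k+1})$, the result is

$$\frac{\pi_{k+1}}{\pi_k}\le2c^2\,\langle u_k,h_k\rangle\prod_{j<k}\big(1-\langle u_j,h_k\rangle^2\big),\tag{6}$$

where all factors of the product over $j$ lie in $[0,1]$.

This forces $\pi_{k+1}/\pi_k\to0$. Otherwise the ratio stays above a positive constant on an infinite set $N$ of indices, and we may assume that $(u_k,h_k)\to(u,h)$ along $N$. By (6), $\alpha=\langle u,h\rangle>0$. Then $\langle u_j,h_k\rangle\ge\alpha/2$ for all large $j,k\in N$. As $k\to\infty$ in $N$, the number of factors in the product that are at most $1-\alpha^2/4$ tends to infinity. The right side of (6) thus tends to $0$ along $N$, a contradiction.

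Finally, suppose that $\ell_j(p)\ge\varepsilon>0$ for all $j$. Then $p\in C_k$ for all $k$, and (5) gives $0<P_0(p)\le c\,\pi_k/\varepsilon^k$. This is impossible, because $\pi_k/\varepsilon^k\to0$ by the ratio test. ■

We also need one solution to exist. This is known, and the argument is standard (see [1, 14]). It uses two classical theorems.

- *The KKM lemma* [4]. Let $F(y)$, $y\in K$, be closed subsets of the compact convex set $K$. If $\operatorname{conv}E\subseteq\bigcup_{y\in E}F(y)$ for every finite $E\subseteq K$, then $\bigcap_{y\in K}F(y)\neq\emptyset$.
- *The minimax theorem* (see [12]). For nonempty, convex, compact $U,V\subseteq\mathbb R^n$, one has $\max_{u\in U}\min_{v\in V}\langle u,v\rangle=\min_{v\in V}\max_{u\in U}\langle u,v\rangle$.

**Lemma 6** *If $T$ is pseudomonotone, has nonempty, convex, compact values on $K$, and is upper sign-continuous along segments of $K$, then $S(T,K)\ne\emptyset$.*

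**Proof.** Let $F(y)=\{x\in K:\langle y^*,y-x\rangle\ge0\ \ \forall y^*\in T(y)\}$. Suppose that a convex combination $x=\sum\lambda_iy_i$ of points of $K$ lies in no $F(y_i)$. For $x^*\in T(x)$, pseudomonotonicity gives $\langle x^*,y_i-x\rangle<0$ for all $i$, and averaging gives $0<0$. So the KKM lemma provides $\bar x\in\bigcap_yF(y)$. By (3), $\max_{u\in T(\bar x)}\langle u,y-\bar x\rangle\ge0$ for all $y\in K$. The minimax theorem, applied to $T(\bar x)$ and $K-\bar x$, yields $\bar x\in S(T,K)$. ■

We come to the main theorem. As in [6, 10], we look at the cuts that remove, or almost remove, points approaching a solution. We take these points on one segment reaching into $\operatorname{int}K$. This ensures that the limiting cut still removes part of $K$, and on that part Minty's classical argument along segments applies.

**Theorem 7** *Let $K=\{x\in\mathbb R^n:Ax\le b\}$ be bounded with nonempty interior. Let $T$ be pseudomonotone$_*$, with nonempty, convex, compact values on $K$, and upper sign-continuous along segments of $K$. Then either the algorithm stops at a point of $S(T,K)$, or the sequence $\{x_k\}$ has a limit point in $S(T,K)$.*

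**Proof.** Suppose that the algorithm does not stop. Fix $\bar x\in S(T,K)$ by Lemma 6, and fix $p\in\operatorname{int}K$. For $t\in(0,1)$, Lemma 5 applied to the interior point $(1-t)\bar x+tp$ gives an index $k(t)$ with

$$(1-t)\,\ell_{k(t)}(\bar x)+t\,\ell_{k(t)}(p)<t^2.\tag{7}$$

By (1) we have $\ell_{k(t)}(\bar x)\ge0$, so $\ell_{k(t)}(p)<t$.

Let $t\to0$ along a sequence for which $x_{k(t)}\to z\in K$ and $u_{k(t)}\to u\ne0$. Then $\ell_{k(t)}$ converges pointwise to $\ell=\langle u,z-\cdot\rangle$. We get $\ell(p)\le0$ and, from (7), $\ell(\bar x)\le0$. For small $\varepsilon>0$, the point $q=p+\varepsilon u$ lies in $K$ and satisfies $\ell(q)<0$.

Take $y\in\,]\bar x,q[$ and $w\in\,]z,y[$. Then $\ell(y)<0=\ell(z)$, so $\ell(w)<0$. Hence $\langle x^*_{k(t)},w-x_{k(t)}\rangle>0$ far enough along the sequence. For every $w^*\in T(w)$, pseudomonotonicity gives $\langle w^*,w-x_{k(t)}\rangle\ge0$, and in the limit $\langle w^*,w-z\rangle\ge0$. By (3),

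$$\max_{z^*\in T(z)}\langle z^*,y-z\rangle\ge0\qquad\text{for all }y\in\,]\bar x,q[.$$

Since $T(z)$ is compact, the left side is continuous in $y$, so the inequality also holds at $y=\bar x$. Proposition 3 now gives $z\in S(T,K)$. No iterate is a solution, so $z$ differs from every $x_k$ and is a limit point of $\{x_k\}$. ■

By the observations after Definition 2, Theorem 7 covers both [10, Theorem 10] and [10, Corollary 11]. It also shows that the assumption $K\subseteq\operatorname{int}D(T)$ in the latter can be dropped.
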